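\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\D}{\mathrm{d}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]

\begin{document}

\title{\bf\Large A short proof of the ``sufficientness'' postulates for scaled process priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Since the work of W.E. Johnson, a prior has often been identified by listing the sample statistics that its predictions are allowed to use. Camerlenghi and Favaro obtained a ``sufficientness'' postulate of this kind for Scaled Processes (SPs): the posterior law of the latent scale depends only on the sample size exactly when the L\'evy density is $C/s$ on the support of the scale. Their proof works with the explicit posterior density. In this paper, we show that the theorem follows from one expected value, the mean number of features of a single individual. We then give a similar proof of the companion characterization of the stable SP. Both arguments are self-contained, and neither requires any smoothness.
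\end{abstract}

\section{Introduction}

By the representation theorem of \citet{deF37}, the terms of an exchangeable sequence $(Z_j)_{j\geq1}$ are independent and identically distributed (i.i.d.) given a random parameter $\tilde\mu$, whose law is the prior. One may try to recover this prior from qualitative assumptions on how the sample $\bm Z_n:=(Z_1,\ldots,Z_n)$ enters the prediction of $Z_{n+1}$. \citet{Joh32} did so for the symmetric Dirichlet distribution, and results of this type are now called ``sufficientness'' postulates. They are well developed for species-sampling models, in which every individual carries exactly one label.

In features-sampling models an individual carries a finite set of labels. Here the first postulates were obtained for the Scaled Process (SP) priors of \citet{JOT15}, which are built from a L\'evy density $\lambda$ and a latent scale $\Psi_1$. The main result of \citet[Theorem 4.1]{CF21} concerns a scale with support $(0,r)$. It states that the posterior of $\Psi_1$ depends only on $n$ if and only if $\lambda(s)=C/s$ on $(0,r)$. Its companion, due to \citet[Theorem 1]{CFMB21} and proved again in \citet[Theorem 4.2]{CF21}, concerns a scale with support $(0,\infty)$. It states that the posterior depends only on $n$ and on the number of distinct features if and only if $\lambda$ is stable. The known proofs start from the explicit posterior density of $\Psi_1$, which rests on the posterior analysis of completely random measures (\citet{Jam17}). They then eliminate its normalizing constant by comparing several sample configurations. More recently, \citet{BCG25} used Palm calculus to obtain postulates for much more general priors.

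In this paper, we prove both theorems without computing any posterior distribution. The hypothesis of the main theorem says that $\Psi_1$ is independent of the sample. The mean number of features of the first individual, given $\Psi_1=a$, must therefore be constant in $a$. This mean is
\[
\frac1a\int_0^a s\lambda(s)\,\D s,
\]
and so $s\lambda(s)$ is constant. For the companion theorem, the mean is replaced by the probability that a feature of the first individual is shared by the second.

The paper is organized in four further sections. Section \ref{sec:species} recalls the postulates for species-sampling models. Section \ref{sec:features} defines features-sampling models and derives the facts that we need from basic properties of Poisson processes. Section \ref{sec:main} contains the characterizations, and Section \ref{sec:discussion} compares our arguments with earlier ones.

\section{Species-sampling models}\label{sec:species}

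In a species-sampling model (\citet{Pit96}) the observations are drawn from a discrete random probability measure, whose atoms are i.i.d. and independent of its weights. The next observation is either a new species or one of the $k$ species already seen. Three classical postulates restrict the probabilities of these events: i) if the probability of a new species involves only $n$, and that of an old species only $n$ and its frequency, the prior is a Dirichlet process (\citet{Reg78,Lo91}); ii) if the first probability may also involve $k$, one obtains the Pitman--Yor process (\citet{Zab05}); iii) if both may involve $k$, one obtains the Gibbs-type priors (\citet{BBFT17}). These results are not used below. They serve as a guide, since Theorems \ref{thm:n} and \ref{thm:nk} play for SPs the roles of i) and ii).

\section{Features-sampling models}\label{sec:features}

Let $P$ be a non-atomic distribution on a Polish space $\W$. Let $\tilde\mu=\sum_i\tilde p_i\delta_{\tilde w_i}$, where the weights $\tilde p_i$ lie in $(0,1)$ and the labels $\tilde w_i$ are i.i.d. from $P$, independently of the weights. The observations are
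\begin{equation}\label{eq:model}
Z_j=\sum_i A_{j,i}\,\delta_{\tilde w_i},\qquad j\geq1,
\end{equation}
where, given $\tilde\mu$, the $A_{j,i}$ are independent Bernoulli variables with means $\tilde p_i$. Thus $Z_j(\W)$ is the number of features of individual $j$. We write $K_n$ for the number of distinct features in $\bm Z_n$, and $Y_{n+1}:=K_{n+1}-K_n$ for the number of new features in $Z_{n+1}$.

We use only the following textbook facts about a Poisson process $\Pi$ with a $\sigma$-finite, non-atomic intensity $\eta$ (\citet[Chapters 2--5]{LP17}).
\begin{itemize}
\item[(a)] For measurable $H\geq0$, Mecke's formula holds:
\[
\E\sum_{x\in\Pi}H(x,\Pi\setminus\{x\})=\int\E[H(x,\Pi)]\,\eta(\D x).
\]
In particular $\E\sum_{x\in\Pi}g(x)=\int g\,\D\eta$ for $g\geq0$, which is Campbell's formula.
\item[(b)] Restricting, rescaling or independently marking the points gives a Poisson process with the correspondingly transformed intensity. Restrictions to disjoint sets are independent.
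\item[(c)] If $\eta$ is finite and non-zero, then, given their number, the points are i.i.d. from the normalized intensity.
\end{itemize}

\subsection{Priors based on CRMs}

Let $\rho$ be a non-atomic measure on $(0,1)$ with $0<\int s\,\rho(\D s)<\infty$. If the weights $\tilde p_i$ form a Poisson process with intensity $\rho$, then $\tilde\mu$ is a Completely Random Measure (CRM), and we write $\tilde\mu\sim{\rm CRM}(\rho;P)$. We call $(A_{1,i},\ldots,A_{n,i})\in\{0,1\}^n$ the \emph{pattern} of the feature $\tilde w_i$. The sample $\bm Z_n$ carries the same information as the set of pairs (label, pattern) with non-zero pattern. The next lemma is standard, and the main theorem needs only its first part.

\begin{Lemma}\label{lem:crm}
Let $\tilde\mu\sim{\rm CRM}(\rho;P)$ in \eqref{eq:model}. Then:
\begin{itemize}
\item[i)] $\E[Z_1(\W)]=\int s\,\rho(\D s)$;
\item[ii)] $K_n$ is Poisson with mean $\phi:=\int(1-(1-s)^n)\rho(\D s)\in(0,\infty)$, and, given $K_n$, the observed pairs (label, pattern) are i.i.d. from $P\otimes q$, where
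\[
q(x):=\frac1\phi\int s^{|x|}(1-s)^{n-|x|}\rho(\D s),\qquad x\in\{0,1\}^n\setminus\{0\},\quad |x|:=x_1+\cdots+x_n;
\]
\item[iii)] $Y_{n+1}$ is independent of $\bm Z_n$, and it is Poisson with mean $\int s(1-s)^n\rho(\D s)$.
\end{itemize}
\end{Lemma}

\begin{proof}
Since $\E[Z_1(\W)\mid\tilde\mu]=\sum_i\tilde p_i$, part i) is Campbell's formula. Now mark each weight with its label and its pattern. By (b), the pairs with non-zero pattern form a Poisson process with intensity $\phi\,P\otimes q$. Here $0<\phi<\infty$ because $s\leq1-(1-s)^n\leq ns$, so (c) gives ii). For iii), take patterns of length $n+1$. Then $Y_{n+1}$ counts the points with pattern $(0,\ldots,0,1)$, while $\bm Z_n$ is a function of the other points.
\end{proof}

\subsection{SP priors}

Let $\lambda\geq0$ be a measurable function on $(0,\infty)$ such that
\begin{equation}\label{eq:levy}
\int_0^\infty\min\{s,1\}\lambda(s)\,\D s<\infty,\qquad G(a):=\int_0^a s\lambda(s)\,\D s>0\quad\text{for all }a>0.
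\end{equation}
Let $\Delta_1>\Delta_2>\cdots$ be the points of a Poisson process $\Pi$ with intensity $\lambda(s)\D s$. The second condition in \eqref{eq:levy} is automatic if this sequence is infinite, as in the usual definition of SPs, and also if $\lambda$ is strictly positive. An SP is obtained by dividing the points by the largest one, and then changing the law of the largest one. The following description of the ratios is known (\citet[Equation (1.12)]{JOT15}), and we include its proof.

\begin{Lemma}\label{lem:ratios}
Given $\Delta_1=a$, the ratios $(\Delta_{i+1}/\Delta_1)_{i\geq1}$ form a Poisson process on $(0,1)$ with intensity $\rho_a(\D s):=a\lambda(as)\,\D s$.
\end{Lemma}

\begin{proof}
Put $R_a(\Pi):=\{x/a:x\in\Pi,\ x<a\}$. By (b), this is a Poisson process with intensity $\rho_a$, independent of $\Pi\cap(a,\infty)$. For measurable $h\geq0$, apply (a) to $H(a,\Pi)=h(a,R_a(\Pi))\,\mathbf 1\{\Pi\cap(a,\infty)=\emptyset\}$. Only the largest point contributes to the sum, so
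\[
\E[h(\Delta_1,R_{\Delta_1}(\Pi));\,\Pi\neq\emptyset]=\int_0^\infty\E[h(a,R_a(\Pi))]\,e^{-\int_a^\infty\lambda(s)\D s}\lambda(a)\,\D a.
\]
This identifies the law of $R_a(\Pi)$ as the required conditional law.
\end{proof}

Hence the definition used by \citet{CF21}, in which this conditional law is mixed over $a$, takes the following form.

\begin{Definition}
Let $\Psi_1$ be a positive random variable with density $f_{\Psi_1}$. We write $\tilde\mu\sim{\rm SP}(\lambda,f_{\Psi_1})$ if, given $\Psi_1=a$, we have $\tilde\mu\sim{\rm CRM}(\rho_a;P)$.
\end{Definition}

Lemma \ref{lem:crm} applies conditionally on $\Psi_1=a$. By a change of variables, the first two moments of $\rho_a$ are
\begin{equation}\label{eq:moments}
\gamma_1(a):=\int s\,\rho_a(\D s)=\frac{G(a)}{a},\qquad
\gamma_2(a):=\int s^2\rho_a(\D s)=\frac1{a^2}\int_0^a s^2\lambda(s)\,\D s .
\end{equation}
Both are continuous in $a$, and $0<\gamma_2(a)<\gamma_1(a)<\infty$.

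\section{Predictive characterizations for SPs}\label{sec:main}

Throughout this section, $(Z_j)_{j\geq1}$ follows \eqref{eq:model} with $\tilde\mu\sim{\rm SP}(\lambda,f_{\Psi_1})$. We assume that $\Psi_1$ has support $(0,r)$, where $0<r\leq\infty$. By this we mean that $\Psi_1<r$ almost surely and that every open subinterval of $(0,r)$ has positive probability. Consequently, a continuous function of $\Psi_1$ that is almost surely constant is constant on $(0,r)$. Identities for $\lambda$ are understood almost everywhere, so they hold everywhere when $\lambda$ is continuous.

We begin with the main theorem of \citet{CF21}, without its continuity assumptions on $\lambda$ and $f_{\Psi_1}$.

\begin{Theorem}[\citet{CF21}]\label{thm:n}
Let $r<\infty$ and fix $n\geq1$. The conditional distribution of $\Psi_1$ given $\bm Z_n$ depends on the sample only through $n$ if and only if $\lambda(s)=Cs^{-1}$ on $(0,r)$ for some $C>0$.
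\end{Theorem}

\begin{proof}
The condition on the conditional distribution says that $\Psi_1$ and $\bm Z_n$ are independent. If they are, then by Lemma \ref{lem:crm} i) and \eqref{eq:moments},
\[
\frac{G(\Psi_1)}{\Psi_1}=\E[Z_1(\W)\mid\Psi_1]=\E[Z_1(\W)]=:C\qquad\text{almost surely}.
\]
The left side lies in $(0,\infty)$, hence so does $C$. By continuity $G(a)=Ca$ on $(0,r)$, and differentiating gives $a\lambda(a)=C$.

Conversely, if $\lambda(s)=C/s$ on $(0,r)$, then $\rho_a(\D s)=C\,\D s/s$ for every $a\in(0,r)$. So the law of $\bm Z_n$ given $\Psi_1=a$ does not involve $a$, which is independence.
\end{proof}

\begin{Remark}
In Theorem \ref{thm:n}, $\tilde\mu$ is the Beta process that generates the one-parameter Indian buffet process (\citet{GG11}). The proof does not use that $r$ is finite. For $r=\infty$ it shows that $\Psi_1$ is never independent of the sample, because $C/s$ violates \eqref{eq:levy}.
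\end{Remark}

Next, we let the posterior depend on $K_n$ as well. The known result is the case $r=\infty$ of the next theorem, under the additional assumption that $\lambda$ and $f_{\Psi_1}$ are continuously differentiable. We take $n\geq2$, since for $n=1$ there is only one non-zero pattern and the condition always holds.

\begin{Theorem}[\citet{CFMB21}]\label{thm:nk}
Fix $n\geq2$. The conditional distribution of $\Psi_1$ given $\bm Z_n$ depends on the sample only through $n$ and $K_n$ if and only if $\lambda(s)=Cs^{-1-\sigma}$ on $(0,r)$ for some $C>0$ and $\sigma<1$. If $r=\infty$, then necessarily $\sigma\in(0,1)$.
\end{Theorem}

\begin{proof}
The condition says that $\Psi_1$ and $\bm Z_n$ are conditionally independent given $K_n$. Let $q_a$ be the pattern law of Lemma \ref{lem:crm} ii) for $\rho=\rho_a$. By that lemma, the condition holds if and only if $q_{\Psi_1}$ is almost surely constant. For the ``only if'' part, it is enough to look at the event $\{K_n=1\}$, which has positive probability given any value of $\Psi_1$.

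If $\lambda(s)=Cs^{-1-\sigma}$ on $(0,r)$, then $\rho_a(\D s)=a^{-\sigma}Cs^{-1-\sigma}\D s$, and the factor $a^{-\sigma}$ cancels from $q_a$.

Conversely, let $q_{\Psi_1}$ be almost surely constant. Then the continuous function
\[
q_a(x_2=1\mid x_1=1)=\frac{\gamma_2(a)}{\gamma_1(a)}
\]
equals a constant $c\in(0,1)$ on $(0,r)$. By \eqref{eq:moments}, this reads $\int_0^a sG'(s)\,\D s=c\,aG(a)$. One differentiation gives $aG'(a)=\beta G(a)$ almost everywhere, where $\beta:=c/(1-c)>0$. So the locally absolutely continuous function $a^{-\beta}G(a)$ has zero derivative, and it is a positive constant. Hence $\lambda(a)=G'(a)/a=Ca^{-1-\sigma}$ with $C>0$ and $\sigma=1-\beta<1$. If $r=\infty$, then \eqref{eq:levy} forces $\sigma>0$.
\end{proof}

This completes the proofs of the two theorems. \citet{CF21} also read them as statements about the number $Y_{n+1}$ of new features. One direction of this reading is immediate. The other needs an argument, because different posteriors of $\Psi_1$ could give the same law of $Y_{n+1}$. We supply a direct one. See \citet[Theorem 4]{BCG25} for predictive statements on general priors.

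\begin{Theorem}\label{thm:pred}
The conditional distribution of $Y_{n+1}$ given $\bm Z_n$ depends on the sample, for every $n\geq1$:
\begin{itemize}
\item[i)] only through $n$, if and only if $\lambda$ is as in Theorem \ref{thm:n};
\item[ii)] only through $n$ and $K_n$, if and only if $\lambda$ is as in Theorem \ref{thm:nk}.
\end{itemize}
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:crm} iii), $Y_{n+1}$ is independent of $\bm Z_n$ given $\Psi_1$. So the ``if'' parts follow from Theorems \ref{thm:n} and \ref{thm:nk}.

For the converse, we choose two events with $\P(B_t\mid\Psi_1)=u\,\ell_t$, $t=1,2$, as follows. All functions are evaluated at $\Psi_1$, and the probabilities come from Lemma \ref{lem:crm} ii).
\[
\begin{array}{c|cccc}
 & B_1 & B_2 & u & (\ell_1,\ell_2)\\ \hline
\text{i)} & \{K_1=0\} & \{K_1=1\} & e^{-\gamma_1} & (1,\gamma_1)\\
\text{ii)} & \{K_2=Z_1(\W)=1\} & B_1\cap\{Z_2(\W)=1\} & e^{-2\gamma_1+\gamma_2} & (\gamma_1,\gamma_2)
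\end{array}
\]
Since $u\leq e^{-\gamma_1}$ and $\ell_t\leq1+\gamma_1$, all expectations below are finite.

In both cases $\E[Y_{j+1}\mid B_1]=\E[Y_{j+1}\mid B_2]$ for every $j\geq2$. In case i) this holds because $Y_{j+1}$ is independent of $\bm Z_j$. In case ii), induction on $j$, using $K_{j+1}=K_j+Y_{j+1}$, shows that the law of $(K_j,Y_{j+1})$ given $\bm Z_2$ depends only on $K_2$; and $K_2=1$ on both events.

By Lemma \ref{lem:crm} iii), the two finite measures $M_t(\D s):=s\,\E[\rho_{\Psi_1}(\D s)\mid B_t]$ on $(0,1)$ therefore give the same integral to $(1-s)^j$ for every $j\geq2$. Polynomials are dense in $C[0,1]$, so $(1-s)^2M_1=(1-s)^2M_2$, and hence $M_1=M_2$. Integrating $1$ and $s$ shows that $\gamma_1$ and $\gamma_2$, and thus $\ell_1$ and $\ell_2$, have the same mean given $B_1$ as given $B_2$. In other words,
\[
\E[u\,h\,\ell_1]=\E[u\,h\,\ell_2]=0,\qquad\text{where } h:=\frac{\ell_1}{\P(B_1)}-\frac{\ell_2}{\P(B_2)}.
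\]
Then $\E[uh^2]=0$, so $\ell_2/\ell_1$ is almost surely constant. This ratio is $\gamma_1$ in case i) and $\gamma_2/\gamma_1$ in case ii). The proofs of Theorems \ref{thm:n} and \ref{thm:nk} derive the form of $\lambda$ from exactly these two facts.
\end{proof}

\section{Discussion and conclusions}\label{sec:discussion}

We have shown that the two postulates for SPs reduce to the constancy of $\gamma_1$ and of $\gamma_2/\gamma_1$. Several ingredients are not new. The closing step, in which a truncated moment of $\lambda$ is differentiated, is also that of \citet{CF21} and \citet{CFMB21}, and our two identities are the cases $n=1$ and $n=2$ of theirs. The scaling $\rho_a\propto a^{-\sigma}$ behind the ``if'' parts, including the case $\sigma=0$, was observed by \citet[Equation (1.21)]{JOT15}. Conditioning on the largest term of a sum is a classical device; see \citet{Dar52} and, for subordinators, \citet{KM14}. The passage from a constant ratio of truncated moments to a power law is the exact case of Karamata's characterization of regular variation (\citet[Section 1.6]{BGT87}).

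The simplification lies in how the identities are reached. Once a postulate is read as an independence statement, it can be tested on the law of the data given $\Psi_1$, rather than on the law of $\Psi_1$ given the data. For the main theorem this replaces the posterior density, its derivation and the elimination of its normalizing constant by one application of Campbell's formula. It also shows that the theorem uses very little of its hypothesis: it suffices that the mean number of features of one individual be unaffected by the scale. For the companion theorem, a single differentiation replaces two, and the smoothness assumptions are no longer needed.

Our arguments rely on the conditional Poisson structure of SPs. For characterizations beyond this class we refer to \citet{BFRT18}, who treat feature allocations of product form, and to \citet{BCG25}.

\end{document}
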